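# Inequality-Constrained Distributed Optimization with Persistent Privacy Noise and a Tight Last-Iterate Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the primal-dual perturbation method converges when its iterates are not averaged. We study the distributed version of Wang and Nedić, in which agents share an inequality constraint and mask every message with Laplace noise whose variance may grow. Let $\Gamma^k$ be the sum of the first $k$ stepsizes. We prove that the duality gap, objective error and constraint violation of the $k$th iterate are $O(1/\sqrt{\Gamma^k})$, almost surely and in expectation. No strong convexity, error bound or regularization is used, and the primal and dual perturbation parameters may have any ratio. The order of the gap bound cannot be improved, even for linear programs without noise. The proof compares the iterates with a damped saddle-point flow on every time scale and does not need a monotonically decreasing residual.

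## I. Introduction

Demand response, network flow control and sparse regression all require a group of agents to minimize a common cost under a shared inequality constraint. The associated Lagrangian is linear in the multiplier, so plain gradient descent-ascent can cycle. The perturbation method of Kallio and Ruszczyński [1] removes the cycling by letting each of the two players react to a perturbed version of the other. Chang, Nedić and Scaglione [2] made the method distributed and proved that running averages of its primal iterates converge.

Wang and Nedić [3] redesigned this algorithm to withstand persistent privacy noise. They proved almost sure convergence of the iterates themselves, so that the averages can be dropped. This raises the question of what dropping them costs. Apart from a remark on the strongly convex case in [3], we know of no rate for the last iterate, even without noise or a network.

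The closest results concern the extragradient method. Its last iterate has gap $\Theta(1/\sqrt k)$ without constraints [4], [5] and with constraints [6]; see [7] for extensions. These analyses use equal extrapolation and update stepsizes and show that a residual decreases at every step. In the perturbation method, the extrapolation parameters are fixed and unequal, while the update stepsize vanishes. The residual of [6] can then jump upward (Remark 1). For stochastic extragradient with two stepsizes, the rates of [8] assume an error bound and no constraints. The recent constrained stochastic rates of [9] are obtained by regularizing the problem. The rates for inexact fixed-point iterations in [10] require a nonexpansive map.

In this paper, we find the exact worst-case order for the algorithm of [3], without modifying it. The contributions are the following.

1. We prove a last-iterate rate of $O(1/\sqrt{\Gamma^k})$. It holds for all power-law schedules allowed in [3] and for some faster ones, and it needs no upper bound on the dual perturbation parameter (Theorem 2).
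2. We prove a matching lower bound for every admissible network, schedule and noise level (Theorem 3). For a given admissible stepsize sequence, noise and decentralization therefore affect only the constant.
3. The deterministic core of the proof (Theorem 1) also covers the centralized method. In particular, it covers projected two-stepsize extragradient on bilinear games with extrapolation steps of any size.

The proof borrows three general ideas: comparing averages over final windows [11], using a moving comparator [12], and comparing iterations with monotone flows [13]. The new step is Lemma 4. It compares the velocity of the iterates with their residual separately in the primal and dual blocks, and it prevents any loss in the exponent.

Sec. II states the problem and the algorithm. Sec. III proves the deterministic result, and Sec. IV applies it to the noisy distributed algorithm. Sec. V gives the lower bound, and Sec. VI concludes.

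**Notations:** $\|\cdot\|$ is the Euclidean norm, $\Pi_S$ is the projection on $S$, and $\|X\|_n=(\mathbb E\|X\|^n)^{1/n}$. A superscript $k$ is an iteration index. We write $a\lesssim b$ for $a\le Cb$. Constants may depend on the dimensions, the network, the algorithm parameters, and the bounds and Lipschitz constants implied by Assumption 1. They do not otherwise depend on the problem.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $m$ agents, who solve

$$\min_{x\in\mathcal X}\ J(x)=F\Big(\sum_{i=1}^m f_i(x_i)\Big)\quad\text{s.t.}\quad g(x)=\sum_{i=1}^m g_i(x_i)\le0,$$

where $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$ and $f_i,g_i$ are vector valued. Our assumptions on the problem and the network are those of [3].

**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact and convex, and each $f_i$ is continuously differentiable. Each $g_i$ has convex components and a $G_g$-Lipschitz Jacobian on $\mathcal X_i$. The gradient $\nabla F$ is bounded and Lipschitz. The function $J$ is convex with a $G_J$-Lipschitz gradient on $\mathcal X$. The Slater condition holds.

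**Assumption 2.** The weight matrix $W$ is symmetric, has nonnegative off-diagonal entries, and satisfies $W\mathbf 1=0$ and $\|I+W-\mathbf 1\mathbf 1^T/m\|<1$.

Let $\lambda^*$ be an optimal multiplier and let $D_\lambda\ge\|\lambda^*\|+1$. Put

$$\mathcal D=\{\lambda\ge0:\|\lambda\|\le D_\lambda\},\qquad \mathcal L(x,\lambda)=J(x)+\lambda^Tg(x),\qquad G=G_J+D_\lambda G_g .$$

For $\lambda\in\mathcal D$, the function $\mathcal L(\cdot,\lambda)$ is convex with a $G$-Lipschitz gradient. We measure accuracy by

$$\operatorname{Gap}(x,\lambda)=\max_{\lambda'\in\mathcal D}\mathcal L(x,\lambda')-\min_{x'\in\mathcal X}\mathcal L(x',\lambda).$$

If $J^*$ is the optimal value, then $J(x)-J^*+D_\lambda\|[g(x)]_+\|\le\operatorname{Gap}(x,\lambda)$ and $J(x)-J^*\ge-\|\lambda^*\|\,\|[g(x)]_+\|$. Hence

$$\|[g(x)]_+\|\le\operatorname{Gap}(x,\lambda),\qquad |J(x)-J^*|\le D_\lambda\operatorname{Gap}(x,\lambda).\tag{1}$$

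### B. Distributed Primal-Dual Perturbation Method

Agent $i$ stores $x_i^k\in\mathcal X_i$, $\lambda_i^k\in\mathcal D$, and an estimate $\hat h_i^k=(\hat f_i^k,\hat g_i^k)$ of the network average of the maps $h_j=(f_j,g_j)$.

---

**Algorithm 1** (Algorithm 2 of [3]). Set $\hat h_i^0=h_i(x_i^0)$. For $k=0,1,\dots$, agent $i$ computes

$$\begin{aligned}
\alpha_i^{k}&=\Pi_{\mathcal X_i}\big[x_i^k-\rho_1\big(\nabla f_i^T(x_i^k)\nabla F(m\hat f_i^k)+\nabla g_i^T(x_i^k)\lambda_i^k\big)\big],\\
\beta_i^{k}&=\Pi_{\mathcal D}\big[\lambda_i^k+\rho_2m\hat g_i^k\big],\\
x_i^{k+1}&=\Pi_{\mathcal X_i}\big[x_i^k-\gamma^k\big(\nabla f_i^T(x_i^k)\nabla F(m\hat f_i^k)+\nabla g_i^T(x_i^k)\beta_i^{k}\big)\big],\\
\lambda_i^{k+1}&=\Pi_{\mathcal D}\Big[\lambda_i^k+\chi^k\sum_{j\ne i}W_{ij}(\lambda_j^k+\zeta_j^k-\lambda_i^k)+\gamma^kg_i(\alpha_i^{k})\Big],\\
\hat h_i^{k+1}&=(1-\theta^k)\big(\hat h_i^k-h_i(x_i^k)\big)+h_i(x_i^{k+1})+\chi^k\sum_{j\ne i}W_{ij}(\hat h_j^k+\xi_j^k-\hat h_i^k).
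\end{aligned}$$

---

**Assumption 3.** The parameters satisfy $\rho_1,\rho_2>0$ and $\rho_1G\le1$. The coordinates of all $\zeta_j^k,\xi_j^k$ are centered Laplace variables of scale $\nu^k\ge0$, independent of each other and of the initial state. The schedules are deterministic, with

$$\nu^k=O(k^{\kappa_0}),\qquad \chi^k\asymp k^{-\kappa_1},\qquad\theta^k\asymp k^{-\kappa_2},\qquad\gamma^k\asymp k^{-\kappa_3}.$$

Here $\kappa_0\ge0$, $\kappa_2<1$, and

$$\tfrac12+\kappa_0<\kappa_1<\kappa_2\le\kappa_3\le1,\qquad \min\{\kappa_2-\kappa_1,\ \kappa_1-\kappa_0-\tfrac{\kappa_2}2\}>1-\kappa_3.\tag{2}$$

For power laws, [3] requires $\frac12+\kappa_0<\kappa_1<\kappa_2<\kappa_3\le1$, $2\kappa_2-\kappa_1>1$ and $2\kappa_3-\kappa_2>1$. These conditions imply (2), because both entries of the minimum then exceed $(1-\kappa_2)/2>1-\kappa_3$. We write $\Gamma^k=\sum_{j<k}\gamma^j$.

### C. Preliminaries

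For $z=(x,\lambda)$ we use the inner product

$$\langle z,z'\rangle=\langle z,z'\rangle_x+\langle z,z'\rangle_\lambda=x^Tx'+m\lambda^T\lambda',$$

with norm $|\cdot|$. The symbol $\bullet$ stands for either block. Let $R=\operatorname{diag}(\rho_1I,m\rho_2I)$, $\langle z,z'\rangle_R=\langle Rz,z'\rangle$ and $|z|_R^2=\langle z,z\rangle_R$.

For $z\in\mathcal Z=\mathcal X\times\mathcal D$, define the saddle field, the perturbation point and the update direction by

$$A=\big(\nabla_x\mathcal L(x,\lambda),-\tfrac1mg(x)\big),\quad y=(\alpha,\beta)=\Pi_{\mathcal Z}[z-RA],\quad V=\big(\nabla_x\mathcal L(x,\beta),-\tfrac1mg(\alpha)\big).$$

We also use

$$q=R^{-1}(z-y),\qquad N_\bullet=\langle A-q,z-y\rangle_\bullet,\qquad N=N_x+N_\lambda,\qquad E=\mathcal L(x,\beta)-\mathcal L(\alpha,\lambda).$$

All of these are bounded Lipschitz functions of $z$. Let

$$B_\lambda(x',x)=\mathcal L(x',\lambda)-\mathcal L(x,\lambda)-\nabla_x\mathcal L(x,\lambda)^T(x'-x)\ge0 .$$

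Finally, let $\mathcal T$ be the sum of $A$ and the normal cone of $\mathcal Z$. This operator is maximal monotone, and its zeros are the saddle points of $\mathcal L$ on $\mathcal Z$.

**Lemma 1.** For $z,z'\in\mathcal Z$ and $\omega\in\mathcal T(w)$,

$$N_\bullet\ge0,\qquad\langle A-q,z-z'\rangle_\bullet\le N_\bullet,\tag{3}$$

$$E=|q|_R^2+N-B_\lambda(\alpha,x)\ge\tfrac12|q|_R^2+N,\tag{4}$$

$$\langle V-\omega,z-w\rangle\ge E-\langle\omega,q\rangle_R.\tag{5}$$

Moreover, $\operatorname{Gap}(z)\lesssim|q|+N$. Both $\mathcal L(x,\beta)$ and $\mathcal L(\alpha,\lambda)$ equal $\mathcal L(z)+O(|q|^2+N)$.

*Proof.* The projection gives $\langle A-q,y-z'\rangle_\bullet\le0$, which implies (3). Next,

$$\mathcal L(x,\beta)-\mathcal L(z)=\langle A,z-y\rangle_\lambda,\qquad \mathcal L(z)-\mathcal L(\alpha,\lambda)=\langle A,z-y\rangle_x-B_\lambda(\alpha,x).$$

Since $B_\lambda(\alpha,x)\le\frac12G\rho_1^2|q|_x^2$ and $\rho_1G\le1$, we obtain (4) and the last assertion. The gap bound follows from (3) and $\operatorname{Gap}(z)\le\max_{z'}\langle A,z-z'\rangle$. Finally,

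$$\begin{aligned}\langle V,z-z'\rangle_x&=\mathcal L(x,\beta)-\mathcal L(x',\beta)+B_\beta(x',x),\\ \langle V,z-z'\rangle_\lambda&=\mathcal L(\alpha,\lambda')-\mathcal L(\alpha,\lambda).\end{aligned}\tag{6}$$

For $z'=w$, convexity gives $\mathcal L(\alpha,\lambda')-\mathcal L(x',\beta)\ge\langle A(w),y-w\rangle\ge\langle\omega,y-w\rangle$. This proves (5). ∎

**Lemma 2** (Reference paths). For $z\in\mathcal Z$ and $H\ge2$, there are Lipschitz paths $w(t)\in\mathcal Z$ and $\omega(t)\in\mathcal T(w(t))$, $t\ge0$, such that

$$\dot w=-\omega-R\dot\omega,\qquad|\dot w|\lesssim|\omega|,\qquad z-w(0)=H\omega(0),$$

$$|\omega(t)|^2\le|q(z)|^2+N(z),\qquad\int_0^\infty|\dot\omega|_R^2\le\tfrac12|\omega(0)|^2.$$

*Proof.* Let $w_0=(I+H\mathcal T)^{-1}z$ and $\omega_0=(z-w_0)/H$. By monotonicity and (3),

$$H|\omega_0|^2\le\langle A(z),z-w_0\rangle\le H\langle q,\omega_0\rangle+N.$$

Thus $|\omega_0|^2\le|q|^2+2N/H\le|q|^2+N$.

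By Minty's theorem, the Yosida-type map $Y=(\mathcal T^{-1}+R)^{-1}$ is defined everywhere. It satisfies $\langle Y(p)-Y(p'),p-p'\rangle\ge|Y(p)-Y(p')|_R^2$, so it is Lipschitz. Solve $\dot p=-Y(p)$ with $p(0)=w_0+R\omega_0$, and set $\omega=Y(p)$ and $w=p-R\omega$. The preceding inequality gives $-\langle\dot\omega,\omega\rangle\ge|\dot\omega|_R^2$ almost everywhere, from which the remaining claims follow. ∎

**Remark 1.** The residual $\operatorname{dist}(0,\mathcal T(z))$ used in [6] is not monotone along the centralized step $z^+=\Pi_{\mathcal Z}[z-\gamma V]$. Take $m=1$ and $\mathcal L=x(\lambda-1)$ on a large box, with $\lambda=0$ and $-\rho_1<x<0$. The residual equals $1$. Since $\alpha>0$, the step makes the multiplier positive, and the new residual tends to $\sqrt{1+x^2}$ as $\gamma\to0$.

## III. Last-Iterate Rate of Approximate Trajectories

Given a sequence $z^k\in\mathcal Z$, put $z(t)=z^k$ on the cell $[\Gamma^k,\Gamma^{k+1})$. We write $q(t)$ for $q(z(t))$, and similarly for the other functions of $z$. Fix a horizon $T$, large enough that all cells meeting $[T/2,\infty)$ have length at most $1$.

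A *comparator for time $a$* is either a constant path in $\mathcal Z$ or a reference path for $z(a)$. In the second case, $H$ is an integer in $[2,T]$, and the path is launched at the left end of the cell containing $a$.

**Definition 1.** The path $z(\cdot)$ is a *$(T,\delta)$-trajectory* if, for all $T/2\le a\le b$, every comparator $w$ for $a$, and both blocks,

$$\Big[\tfrac12|z-w|_\bullet^2\Big]_a^b+\int_a^b\langle V+\dot w,z-w\rangle_\bullet\le\delta^2(b-a+1)+\delta\sqrt{b-a+1}\,\sup_{[a,b]}|z-w|.\tag{7}$$

Throughout this section, $z(\cdot)$ is such a trajectory with $\delta\le T^{-1/2-c}$ for a fixed $c>0$. Constants may depend on $c$. Define

$$r(t)^2=|q(t)|^2+N(t)+1/T .$$

Then $\delta\le T^{-c}r(t)$, and $r^2\lesssim E+1/T$ by (4).

### A. Bounds up to a Constant Factor

**Lemma 3.** Let $T/2\le a\le b$, and let $w$ be the reference comparator for $a$ with parameter $H$. Then

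$$\sup_{[a,b]}|z-w|^2\lesssim(b-a+H^2)\,r(a)^2,\tag{8}$$

$$\int_a^br^2\lesssim(b-a+1)\,r(a)^2,\qquad|z(b)-z(a)|\lesssim(b-a+1)\,r(a).\tag{9}$$

In addition, $\int_a^br^2\lesssim1$ whenever $b-a\le T$. There is also a constant $c_1>0$ such that $|q(t)|\lesssim T^{-c_1}$ for all $t\ge3T/4$.

*Proof.* Put $u=b-a$ and $S=\sup_{[a,b]}|z-w|$. Sum (7) over the blocks, and use (5) and Lemma 2. For every $b'\in[a,b]$,

$$\begin{aligned}\tfrac12|z(b')-w(b')|^2+\int_a^{b'}\big(E-\langle\omega,q\rangle_R\big)\le{}&\int_a^{b'}\langle\dot\omega,z-w\rangle_R+CH^2r(a)^2\\&+2\delta^2(u+1)+2\delta\sqrt{u+1}\,S.\end{aligned}\tag{10}$$

By (4), the integrand on the left is at least $E/2-|\omega|_R^2$. Also, $\int_a^b|\dot\omega|\lesssim\sqrt u\,r(a)$. Consequently,

$$S^2+\int_a^br^2\lesssim(u+H^2)r(a)^2+\sqrt{u+1}\,r(a)S .$$

Young's inequality gives (8). Taking $H=2$ and using $|\dot w|\lesssim r(a)$ gives (9).

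Next, use a saddle point as a constant comparator. Then (5) with $\omega=0$ and (7) give $\int_a^bE\lesssim1$ for $b-a\le T$, and hence $\int_a^br^2\lesssim1$.

Finally, fix $t\ge3T/4$ and let $I(u)=\int_{t-u}^tr^2$. By (9), $I(u)\le C(u+1)I'(u)$ for almost every $u\le T/4$. Integration yields $I(1)\lesssim T^{-1/C}I(T/4)\lesssim T^{-1/C}$. Choose $a\in[t-1,t]$ with $r(a)^2\le I(1)$. Since $q$ is Lipschitz in $z$, (9) gives $|q(t)|\lesssim r(a)$. ∎

The exponent $c_1$ is governed by the constant in the first inequality of (9). We now show that, over long windows, this constant can be replaced by a factor tending to $1$.

### B. Blockwise Comparison of Velocity and Residual

Let $U_*=\max\{2,2\rho_1\}^4$. Fix $U\in[U_*,T/4]$, and put $a=T-U$ and $H=\lceil U^{1/4}\rceil$. By (9), we can choose

$$b\in[T,T+U^{3/4}]\quad\text{with}\quad r(b)^2\lesssim U^{1/4}r(a)^2.\tag{11}$$

Call a quantity *negligible* if it is at most $CU^{1-c'}r(a)^2$ for some constants $C,c'>0$.

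Write $\operatorname{avg}_h$ for the integral over $h\ge0$ against the density $H^{-1}e^{-h/H}$. Define

$$\tilde z(t)=\int_t^{t+1}z,\qquad v(t)=z(t)-z(t+1),\qquad\bar z(t)=\operatorname{avg}_h\tilde z(t+h),\qquad\bar v=\frac{\tilde z-\bar z}H.$$

Differentiation gives, almost everywhere,

$$\dot{\tilde z}=-v,\qquad\dot{\bar z}=-\bar v,\qquad H\dot{\bar v}=\bar v-v.\tag{12}$$

By (9), the vectors $q(s)$, $v(s)$, $\bar v(s)$ and $\tilde z(s)-z(t)$ are all $O(r(t))$ for $s\in[t,t+1]$.

**Lemma 4.** Both of the following quantities are negligible:

$$\int_a^b\langle\bar v-q,\bar v\rangle_R,\qquad\int_a^b\Big(B_\lambda(\alpha,x)-\tfrac12|q-\bar v|_R^2\Big).$$

*Proof.* **Step 1: $q$ and $v$ are approximate subgradients in each block.** Write $\ell(t)=\mathcal L(z(t))$. By convexity and (3), for every $z'\in\mathcal Z$,

$$\mathcal L(x',\lambda)\ge\ell+\langle q,z'-z\rangle_x-N,\qquad\mathcal L(x,\lambda')\le\ell-\langle q,z'-z\rangle_\lambda+N.\tag{13}$$

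Bound $\mathcal L(x(s),\lambda(t))$ from both sides by (13), and then exchange $s$ and $t$. This gives

$$|\ell(s)-\ell(t)|\le N(s)+N(t)+(|q(s)|+|q(t)|)\,|z(s)-z(t)|.$$

By (9) and Lemma 1, the integrals of $\mathcal L(x,\beta)$ and $\mathcal L(\alpha,\lambda)$ over $[t,t+1]$ therefore equal $\ell(t)+O(r(t)^2)$.

Put $(\tilde\alpha,\tilde\beta)(t)=\int_t^{t+1}y$, which is within $O(r(t))$ of $z(t)$. Put also

$$\mathcal B_t(x')=\int_t^{t+1}B_{\beta(s)}(x',x(s))\,ds.$$

Apply (7) on $[t,t+1]$ with the constant comparator $z'$. By (6) and Jensen's inequality, at time $t$ we have

$$\begin{aligned}\mathcal L(x',\tilde\beta)&\ge\ell+\langle v,z'-z\rangle_x+\mathcal B_t(x')-C(r^2+\delta|z-z'|_x),\\ \mathcal L(\tilde\alpha,\lambda')&\le\ell-\langle v,z'-z\rangle_\lambda+C(r^2+\delta|z-z'|_\lambda).\end{aligned}\tag{14}$$

In each line, we took the unused block of $z'$ equal to that of $z(t)$.

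**Step 2: the blocks can be mixed.** Let $\pi(t)$ be any vector whose two blocks are chosen independently from those of $q(t)$ and $v(t)$. Choose $\pi(s)$ in the same way. The primal inequality for $\pi(t)$ in (13) or (14) has a fixed multiplier, either $\lambda(t)$ or $\tilde\beta(t)$. The dual inequality for $\pi(s)$ has a fixed primal point, either $x(s)$ or $\tilde\alpha(s)$. Evaluating both inequalities at this pair gives

$$\ell(t)-\ell(s)\le\langle\pi(t),z(t)-z(s)\rangle_x+\langle\pi(s),z(s)-z(t)\rangle_\lambda+C\varepsilon_{ts},$$

where $\varepsilon_{ts}=r(t)^2+r(s)^2+\delta|z(t)-z(s)|$. Add the same inequality with $s$ and $t$ exchanged. Replacing $z$ by $\tilde z$ costs $O(\varepsilon_{ts})$, so

$$\langle\pi(t)-\pi(s),\tilde z(t)-\tilde z(s)\rangle\ge-C\varepsilon_{ts}.\tag{15}$$

If $\pi=v$ at both times, (14) allows us to add $\mathcal B_t(\tilde\alpha(s))$ to the right side.

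Now let $s=t+h$ and $\Delta_h(t)=\tilde z(t)-\tilde z(t+h)$, so that $|\Delta_h(t)|\lesssim(h+1)r(t)$. Take $\pi(s)=v(s)$, and let $\pi(t)$ differ from $v(t)$ in at most one block. By (15), each of

$$\langle v-q,\Delta_h\rangle_x,\qquad\langle v-q,\Delta_h\rangle_\lambda,\qquad\mathcal B_t(\tilde\alpha(t+h))$$

is at most $-\frac12\frac d{dt}|\Delta_h|^2+C\varepsilon_{t,t+h}$. By (9), the integral of this bound over $[a,b]$ is at most

$$C\big((h+1)^2+U+T^{-c}(h+1)U\big)r(a)^2.$$

Average over $h$ and divide by $H$. The result is $O(H+U/H+T^{-c}U)\,r(a)^2$, which is negligible. Set $x^\circ(t)=\operatorname{avg}_h\tilde\alpha(t+h)\in\mathcal X$. Since $\mathcal B_t$ is convex, we conclude that

$$\int_a^b\langle v-q,\bar v\rangle_\bullet\quad\text{and}\quad\frac1H\int_a^b\mathcal B_t(x^\circ(t))\,dt\quad\text{are negligible.}\tag{16}$$

By (12), $\int_a^b\langle\bar v-v,\bar v\rangle_\bullet\le\frac H2|\bar v(b)|^2$, which is negligible by (11). Adding this to (16) and weighting the two blocks by $\rho_1$ and $m\rho_2$ proves the first assertion.

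**Step 3: the Bregman term.** For $s\in[t,t+1]$, let $x'=x(s)+\frac{\rho_1}H(x^\circ(t)-x(s))$. Put $\bar r(t)=\operatorname{avg}_hr(t+h)$. The primal block of $\bar z(s)$ differs from $x^\circ(t)$ by $O(r(t)+\bar r(t))$. Hence

$$x'-\alpha(s)=\rho_1\big(q(s)-\bar v(s)\big)_x+O\big((r(t)+\bar r(t))/H\big).$$

By (9), $\int_a^b(r^2+\bar r^2)\lesssim Ur(a)^2$.

Apply Lemma 8 of the Appendix to $B_{\beta(s)}(\cdot,x(s))$ with $\epsilon=\rho_1/H$. Integrate over $s\in[t,t+1]$ and $t\in[a,b]$. By (16) and the Cauchy–Schwarz inequality,

$$\int_a^b\int_t^{t+1}\Big(B_\beta(\alpha,x)-\tfrac12G\rho_1^2|q-\bar v|_x^2\Big)(s)\,ds\,dt$$

is negligible. This double integral differs from the single integral over $[a,b]$ by $O(r(a)^2+r(b)^2)$, which is also negligible.

Finally, $G\rho_1^2|\cdot|_x^2\le|\cdot|_R^2$, and Lemma 3 gives

$$|B_\lambda(\alpha,x)-B_\beta(\alpha,x)|\lesssim|q|^3\lesssim T^{-c_1}r^2.$$

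The integral of the last term is negligible by (9). This proves the second assertion. ∎

### C. Convergence Rate

**Lemma 5.** There are constants $C,c_2>0$ such that, for $U_*\le U\le T/4$,

$$\int_{T-U}^Tr^2\le(1+CU^{-c_2})\,U\,r(T-U)^2.$$

*Proof.* Keep $a,b,H$ as above, and use (10) with $b'=b$. By (8), $S\lesssim\sqrt U\,r(a)$. The last three terms of (10) are therefore negligible.

To treat the integral on the right of (10), put $p=w+R\omega$, so that $\dot p=-\omega$. We have

$$|(z-w)-(\bar z-p)|\lesssim Hr(t)+r(a),\qquad\int_a^b|\dot\omega|^2\lesssim r(a)^2.$$

Replacing $z-w$ by $\bar z-p$ thus changes the integral by $O(H\sqrt U\,r(a)^2)$, which is negligible. Integration by parts gives

$$\int_a^b\langle\dot\omega,\bar z-p\rangle_R=\big[\langle\omega,\bar z-p\rangle_R\big]_a^b+\int_a^b\langle\omega,\bar v-\omega\rangle_R.$$

The boundary term is negligible by (8) and (11). Substituting (4) into (10), we find that

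$$\int_a^b\Big(|q|_R^2-\langle\omega,q+\bar v\rangle_R+|\omega|_R^2+N-B_\lambda(\alpha,x)\Big)$$

is negligible. Its integrand equals

$$\tfrac12|q-\omega|_R^2+\tfrac12|\bar v-\omega|_R^2+N-\langle\bar v-q,\bar v\rangle_R-\Big(B_\lambda(\alpha,x)-\tfrac12|q-\bar v|_R^2\Big).$$

Lemma 4 now shows that $\int_a^b(|q-\omega|^2+N)$ is negligible. By the Cauchy–Schwarz inequality, so is $\int_a^b(r^2-|\omega|^2-1/T)$. Lemma 2 gives $|\omega|^2+1/T\le r(a)^2$. Since $b\ge T$ and $b-a\le U+U^{3/4}$, the claim follows. ∎

**Theorem 1.** Let Assumption 1 hold, with $\rho_1,\rho_2>0$ and $\rho_1G\le1$. For each $c>0$, every $(T,\delta)$-trajectory with $\delta\le T^{-1/2-c}$ satisfies

$$\operatorname{Gap}(z(T))\lesssim T^{-1/2}.$$

*Proof.* The gap is bounded, so we may assume $T\ge4U_*$. Let $I(U)=\int_{T-U}^Tr^2$. By Lemma 5,

$$(\log I)'(U)\ge\frac1U-\frac C{U^{1+c_2}}\qquad\text{for almost every }U\in[U_*,T/4].$$

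The last term is integrable at infinity. Hence $I(1)\le I(U_*)\lesssim I(T/4)/T\lesssim1/T$, where the final step uses Lemma 3.

Choose $a\in[T-1,T]$ with $r(a)^2\le I(1)$. The gap is Lipschitz in $z$, so Lemma 1 and (9) give $\operatorname{Gap}(z(T))\lesssim r(a)\lesssim T^{-1/2}$. ∎

**Remark 2.** Consider the centralized iteration $z^{k+1}=\Pi_{\mathcal Z}[z^k-\gamma^kV(z^k)]$, with $\gamma^k\asymp k^{-\kappa_3}$ and $\frac12<\kappa_3\le1$. Nonexpansiveness of the projection gives (7), with $\delta^2$ of the order of the stepsize at time $T/2$. Theorem 1 therefore applies. The proof uses only that $\mathcal D$ is compact and convex and that $\mathcal L(\cdot,\lambda)$ is convex and $G$-smooth for $\lambda\in\mathcal D$. For a bilinear game, $G=0$ and $V=A(y)$. The iteration is then projected extragradient with arbitrary fixed extrapolation steps.

## IV. Convergence Rate of Algorithm 1

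Let $z^k=(x^k,\bar\lambda^k)$, where $\bar\lambda^k$ is the mean of the $\lambda_i^k$. Let $\boldsymbol\lambda^k$ be the stacked multipliers, and define

$$e^k=\|\boldsymbol\lambda^k-\mathbf 1\otimes\bar\lambda^k\|,\qquad d^k=e^k+\max_i\Big\|\hat h_i^k-\frac1m\sum_jh_j(x_j^k)\Big\|,\qquad\eta_i^k=\chi^k\sum_{j\ne i}W_{ij}\zeta_j^k.$$

We write $\eta^k$ for the stacked $\eta_i^k$. By (2),

$$\kappa:=\min\{\kappa_2-\kappa_1,\ \kappa_1-\kappa_0-\tfrac{\kappa_2}2,\ 2\kappa_1-2\kappa_0-\kappa_3,\ \kappa_3\}>1-\kappa_3.$$

**Lemma 6.** For every $n\ge2$, $\|d^k\|_n=O(k^{-\kappa})$ and $\|\eta^k\|_n^2=O(\gamma^kk^{-\kappa})$.

*Proof.* The second bound holds because $\|\eta^k\|_n=O(\chi^k\nu^k)$. For the first, we use the 2-smoothness of $L^n$ [14]:

$$\|X+X'\|_n^2\le\|X\|_n^2+C_n\|X'\|_n^2\qquad\text{whenever }\mathbb E[X'\mid X]=0.\tag{17}$$

For large $k$, both $I+\chi^kW$ and $(1-\theta^k)I+\chi^kW$ have norm at most $1-c_0\chi^k$ on $\mathbf 1^\perp$, for a constant $c_0\in(0,1]$. By (17), each of the three errors below satisfies

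$$\|X^{k+1}\|_n^2\le\big((1-c_0\vartheta^k)\|X^k\|_n+C\iota^k\big)^2+C_n(\chi^k\nu^k)^2.$$

- For $e^k$, take $(\vartheta,\iota)=(\chi,\gamma)$. Here we use $e^{k+1}\le\|\boldsymbol\lambda^{k+1}-\mathbf 1\otimes\bar\lambda^k\|$ and nonexpansiveness of $\Pi_{\mathcal D}$.
- For the deviation of the $\hat h_i^k$ from their mean, take $(\vartheta,\iota)=(\chi,\theta)$. The input $h_i(x_i^{k+1})-(1-\theta^k)h_i(x_i^k)$ is $O(\gamma^k+\theta^k)=O(\theta^k)$ and is independent of the noise of iteration $k$.
- For the mean of $\hat h_i^k-h_i(x_i^k)$, take $(\vartheta,\iota)=(\theta,0)$.

The right side is at most $(1-c_0\vartheta^k)\|X^k\|_n^2+C(\iota^k)^2/\vartheta^k+C_n(\chi^k\nu^k)^2$. Since $k\vartheta^k\to\infty$, induction gives

$$\|X^k\|_n=O\big(\iota^k/\vartheta^k+\chi^kk^{\kappa_0}/\sqrt{\vartheta^k}\big).$$

In all three cases this is $O(k^{-\kappa})$. ∎

**Lemma 7.** Let $w=(x_w,\lambda_w)$ be a Lipschitz path in $\mathcal Z$ with $|\dot w|\lesssim1$. Let $a\le b$ lie in cells $j$ and $l$, with $j$ sufficiently large. Then the left side of (7) is at most

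$$C\gamma^j+\tfrac12(e^j)^2+\sum_{k=j}^{l-1}\Big(C\gamma^k(\gamma^k+d^k)+\|\eta^k\|^2\Big)+M_\bullet.\tag{18}$$

Here $M_x=0$ and $M_\lambda=\sum_{k=j}^{l-1}(\eta^k)^T\varphi^k$, with

$$\varphi^k=((I+\chi^kW)\otimes I)\boldsymbol\lambda^k-\mathbf 1\otimes\lambda_w(\Gamma^{k+1}).$$

*Proof.* The local points $\alpha_i^k,\beta_i^k$ are within $O(d^k)$ of the corresponding components of $y(z^k)$. Put $z'=w(\Gamma^{k+1})$. Nonexpansiveness of the projections shows that

$$\tfrac12|z^{k+1}-z'|_\bullet^2-\tfrac12|z^k-z'|_\bullet^2+\gamma^k\langle V(z^k),z^k-z'\rangle_\bullet$$

is at most $C\gamma^k(\gamma^k+d^k)$ in the primal block.

For the dual block, we also use $\|I+\chi^kW\|\le1$ and $\|\boldsymbol\lambda^k-\mathbf 1\otimes\lambda'\|^2=|z^k-z'|_\lambda^2+(e^k)^2$. Expanding the square gives the same bound plus

$$\tfrac12(e^k)^2-\tfrac12(e^{k+1})^2+\|\eta^k\|^2+(\eta^k)^T\varphi^k.$$

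Inside a cell, $\frac d{dt}\frac12|z-w|_\bullet^2=-\langle\dot w,z-w\rangle_\bullet$. Replacing $w(t)$ by $z'$ in the integral of $\langle V,z-w\rangle_\bullet$ costs $O((\gamma^k)^2)$ per cell. The two incomplete cells cost $O(\gamma^j)$. Summation gives (18). ∎

**Theorem 2.** Under Assumptions 1–3, there is a constant $C$ such that, for every $n$,

$$\mathbb P\Big[\operatorname{Gap}(x^k,\bar\lambda^k)>C/\sqrt{\Gamma^k}\Big]=O(k^{-n}).$$

Consequently, $\operatorname{Gap}(x^k,\bar\lambda^k)$, $|J(x^k)-J^*|$ and $\|[g(x^k)]_+\|$ are all $O(1/\sqrt{\Gamma^k})$, almost surely and in expectation.

*Proof.* Fix a large index $K$. Put $T=\Gamma^K$, and let $k_0$ be the cell containing $T/2$. Then $k_0\to\infty$ at least as fast as a fixed positive power of $K$. Also, $T\lesssim k_0^{1-\kappa_3}$ if $\kappa_3<1$, and $T\lesssim\log k_0$ if $\kappa_3=1$.

Choose $1-\kappa_3<\kappa''<\kappa'<\kappa$ and set $\delta^2=k_0^{-\kappa''}$. For large $K$, we have $\delta\le T^{-1/2-c}$ with a fixed $c>0$. By Theorem 1, it suffices to verify (7) outside an event of probability $O(k_0^{-n})$, for arbitrary $n$.

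By Lemma 6 and Markov's inequality, outside such an event,

$$d^k\le k^{-\kappa'},\qquad\|\eta^k\|^2\le\gamma^kk^{-\kappa'}\qquad\text{for all }k\ge k_0.$$

The terms of (18) other than $M_\lambda$ then sum to $O(k_0^{-\kappa'}(b-a+1))$.

To bound $M_\lambda$, fix $j\ge k_0$. Let $\psi^k$, $k\ge j$, be vectors of norm at most $1$, each determined before the noise of iteration $k$ is drawn. Consider the martingale $\sum_{k=j}^{l-1}(\eta^k)^T\psi^k$. By (17), Lemma 6 and Doob's inequality, its maximum absolute value over $\Gamma^l-\Gamma^j\le u$ has $L^n$ norm $O(\sqrt{j^{-\kappa}u})$. Its maximum over all $l$ has $L^n$ norm $O(\sqrt{j^{1-\kappa}})$, because $\kappa+\kappa_3>1$. Applying Markov's inequality for $u=1,\dots,j$ and to the unrestricted maximum gives

$$\Big|\sum_{k=j}^{l-1}(\eta^k)^T\psi^k\Big|\le j^{-\kappa'/2}\sqrt{\Gamma^l-\Gamma^j+1}\qquad\text{for all }l\ge j,\tag{19}$$

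except with probability $O(j^{-n})$, again for arbitrary $n$.

We apply (19) to the coordinate vectors and to the sequences

$$\psi^k=\tau^{-1}\varphi^k\,\mathbf 1\{\|\varphi^k\|\le\tau\}.$$

Here $\tau$ runs over $\delta,2\delta,4\delta,\dots$ until it exceeds a uniform bound on $\|\varphi^k\|$. The sequence $\varphi^k$ is built either from the constant path $z^j$ or from one of the at most $T$ reference paths launched at $\Gamma^j$. All these paths are determined by $z^j$. There are polynomially many sequences for each $j$, so a union bound over $j\ge k_0$ is valid.

Since $\|\varphi^k\|\le e^k+\sup_{[a,b]}|z-w|$ and $e^k\le\delta$, a suitable choice of $\tau$ gives

$$|M_\lambda|\lesssim k_0^{-\kappa'/2}\sqrt{b-a+1}\,\Big(\delta+\sup_{[a,b]}|z-w|\Big)\tag{20}$$

for these comparators. For an arbitrary constant comparator $z'$, the sum $M_\lambda$ differs from the one for $z^j$ by

$$\Big(\sum_{k=j}^{l-1}\eta^k\Big)^T\big(\mathbf 1\otimes(\bar\lambda^j-\lambda')\big).$$

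The coordinate case of (19), together with $\sup|z-z^j|\le2\sup|z-z'|$, extends (20) to this comparator.

Because $\kappa''<\kappa'$, these bounds imply (7) for large $K$. This proves the probability estimate. The remaining claims follow from the Borel–Cantelli lemma, boundedness of the gap, and (1). ∎

**Remark 3.** For $\kappa_3<1$, the rate is $k^{-(1-\kappa_3)/2}$. Noise affects this exponent only by restricting the stepsizes. Under the conditions of [3], the exponent has supremum $(1-2\kappa_0)/16$. Under (2), the supremum is $(1-2\kappa_0)/10$, approached with $\kappa_2=\kappa_3$. The simulations in [3] use $\kappa_3=1$, for which the rate is $(\log k)^{-1/2}$. Our proof uses only independence, centering and moment bounds for the noise. It neither uses nor establishes a privacy guarantee.

## V. The Rate of Algorithm 1 Is Tight

As in [4], the lower bound uses a bilinear problem whose coupling strength depends on the horizon.

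**Theorem 3.** Fix $W$, $\rho_1,\rho_2>0$, and schedules satisfying Assumptions 2 and 3. The noise may be zero. There is a constant $c>0$ such that, for every large $K$, some linear program and initial state satisfy

$$\mathbb E\operatorname{Gap}(x^K,\bar\lambda^K)\ge c/\sqrt{\Gamma^K}.$$

These programs satisfy Assumption 1 with bounds independent of $K$.

*Proof.* Let $0<\epsilon\le1$ and let $F$ be the identity on $\mathbb R$. For agent $1$, take

$$\mathcal X_1=[-1,1],\qquad f_1(x_1)=-\epsilon x_1,\qquad g_1(x_1)=\epsilon x_1,\qquad x_1^0=1.$$

For the other agents, take $\mathcal X_i=\{0\}$ and $f_i=g_i=0$. Then $G=0$ and $\lambda^*=1$, and we use $\mathcal D=[0,2]$. The Lagrangian is $\epsilon x_1(\lambda-1)$, with saddle point $z^*=(0,1)$. Hence

$$\operatorname{Gap}(z)=\epsilon(|x_1|+|\lambda-1|)\ge\epsilon|z-z^*|/\sqrt m.\tag{21}$$

For an index $j$ to be fixed, let $w$ solve $\dot w\in-\mathcal T(w)$ with $w(\Gamma^j)=z^j$. This flow exists, is unique, and has speed at most $\operatorname{dist}(0,\mathcal T(z^j))\lesssim\epsilon$ [15]. The field $A$ generates a rotation about $z^*$, and the rectangle $\mathcal Z$ contains the unit disc around $z^*$. Therefore

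$$|w(t)-z^*|\ge\min\{1,|z^j-z^*|\}\qquad\text{for all }t\ge\Gamma^j.$$

By (4) and (5) with $\omega=-\dot w$, we have $\langle V+\dot w,z-w\rangle\ge-C\epsilon^2$. Apply Lemma 7 on $[\Gamma^j,\Gamma^K]$ and take expectations. The martingale term has mean zero, and Lemma 6 yields

$$\mathbb E|z^K-w(\Gamma^K)|^2\le C\epsilon^2\Gamma^K+Cj^{1-\kappa_3-\kappa},$$

with $C$ independent of $\epsilon$. Fix $j$ so that the second term is at most $1/32$. Then set $\epsilon=(32C\Gamma^K)^{-1/2}$, which gives $\mathbb E|z^K-w(\Gamma^K)|\le1/4$.

Each step moves $x_1$ by at most $\epsilon\gamma^k$. For large $K$, we thus have $x_1^j\ge1/2$, and so $|w(\Gamma^K)-z^*|\ge1/2$. It follows that $\mathbb E|z^K-z^*|\ge1/4$, and (21) completes the proof. ∎

**Remark 4.** Averaging does better. By (6), $\langle V,z-z'\rangle\ge\mathcal L(\alpha,\lambda')-\mathcal L(x',\beta)$. For constant comparators, Lemma 6 shows that the supremum of (18) over $z'$ has expectation $O(1)$. The $\gamma^k$-weighted average of the perturbation points $y(z^k)$ therefore has expected gap $O(1/\Gamma^k)$. In the worst case, reporting the last iterate replaces this bound by its square root.

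## VI. Conclusions

The last iterate of the distributed primal-dual perturbation method has worst-case duality gap of order $1/\sqrt{\Gamma^k}$. This holds under plain convexity, for any ratio of the two perturbation parameters, and under persistent noise of growing variance. The proof replaces monotonicity of a residual with an estimate over long windows, obtained by treating the primal and dual blocks separately.

We have not optimized the constants. The lower bound is a worst-case statement, and a fixed problem may converge faster. The rate for schedules that violate (2) remains open.

## Appendix

**Lemma 8.** Let $B$ be convex with a $G$-Lipschitz gradient on $\mathcal X$. Suppose that $B(x)=0$ and $\nabla B(x)=0$ for some $x\in\mathcal X$. Let $x^\circ,\alpha\in\mathcal X$, $0<\epsilon\le\frac12$, and $x'=x+\epsilon(x^\circ-x)$. Then

$$B(\alpha)\le\tfrac G2\|\alpha-x'\|^2+\epsilon B(x^\circ)+\sqrt{2G\epsilon B(x^\circ)}\,\|\alpha-x'\|.$$

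*Proof.* Work in the affine hull of $\mathcal X$ and take gradients there. On an open convex set, a convex function with a $G$-Lipschitz gradient satisfies

$$\|\nabla B(u)-\nabla B(u')\|^2\le G\,(\nabla B(u)-\nabla B(u'))^T(u-u')$$

by [16]. By continuity, this extends from the relative interior to all of $\mathcal X$. Since $B\ge0$, convexity gives

$$\|\nabla B(x')\|^2\le G\,\nabla B(x')^T(x'-x)\le G\,B(2x'-x)\le2G\epsilon B(x^\circ),$$

and also $B(x')\le\epsilon B(x^\circ)$. Substituting both bounds into

$$B(\alpha)\le B(x')+\nabla B(x')^T(\alpha-x')+\tfrac G2\|\alpha-x'\|^2$$

proves the lemma. ∎
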